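# Three-Stage Group Testing with Random Pools: the Exponent of the Gap to the Entropy at Small Defect Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless Group Testing of $N$ items, each defective independently with a small fixed probability $p$. An algorithm that never errs needs on average at least $NH(p)$ tests, where $H$ is the binary entropy. Two-stage algorithms are known to miss this bound by a factor tending to $1/\log 2$ as $p\to0$. We show that a third stage closes the gap at a polynomial rate, and we find its exponent. For $N\to\infty$ followed by $p\to0$, the best three-stage algorithm uses $H(p)+p^{2-\log 2+o(1)}$ tests per item. The lower bound holds for arbitrary pools. The upper bound is attained with random, nearly regular pools in the first stage and inference by exhaustive search. In particular, for small $p$, three stages beat every nested algorithm, whatever its number of stages. The same exponent governs one-stage algorithms that may misclassify on average $Np^{1+d}$ items, for $1-\log2<d<1/2$.

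## 1 Introduction

In *Group Testing* (GT) one looks for the defective members of a population by testing pools, a test being positive when its pool contains a defective [1, 2]. We consider $N$ items which are defective independently with probability $p$. An algorithm has *$r$ stages* if its tests are performed in $r$ parallel batches, each chosen from the outcomes of the previous ones. It is *exact* if it identifies every configuration correctly. We write $\overline T_r(N,p)$ for the smallest mean number of tests of an exact $r$-stage algorithm. By subadditivity the limit $t_r(p)=\lim_N\overline T_r(N,p)/N$ exists, and
$$t_r(p)\ge H(p):=-p\log_2p-(1-p)\log_2(1-p).$$

How close to this bound can one come with few stages? One stage gives $t_1=1$. For two stages, following work of Berger and Levenshtein [3], Mézard and Toninelli [4] proved that $t_2(p)/H(p)\to1/\log2$ as $p\to0$ ($\log$ is the natural logarithm). Mézard, Tarzia and Toninelli [5] compared random pool designs for one and two stages. They raised the questions of the best design at fixed $p$, and of the optimality of regular random pools among all designs.

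With a few more stages, or with two stages and a small error probability, the entropy is attained to leading order for sparse defectives [6, 7, 8]. These results leave a correction $o(|\log p|)$ per defective. Finer results concern *nested* algorithms, which always test a subset of a pool known to be positive, when there is one, and use an unlimited number of stages. By the expansion of Zaman and Pippenger [9] (see also [10]), the best of them exceeds the entropy by more than $0.02$ tests per defective when $p$ is small.

Our main result determines the gap for three stages up to a logarithmic factor.

**Theorem 1.** *There are absolute constants $C,p_0>0$ such that, for $0<p\le p_0$,*
$$\frac{p^{2-\log2}}{|\log p|^{C}}\ \le\ t_3(p)-H(p)\ \le\ C\,p^{2-\log 2}.$$

The excess per defective is thus $p^{1-\log2+o(1)}$, where $1-\log 2=0.3068\ldots$, and it tends to zero. The upper bound uses a first stage of random pools of equal size, in which the item degrees take two neighboring values.

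The exponent has a simple heuristic origin. A first stage of $NH(p)$ unbiased tests puts a typical item in $L\simeq|\log p|$ pools. These pools are all positive with probability about $2^{-L}+p$, instead of $2^{-L}$ for independent outcomes. This costs about $p^22^L=p^{2-\log2}$ bits of entropy per item. The main difficulty is to prove that no design avoids the loss, however irregular it is and however many loops it has.

**Theorem 2.** *There are absolute constants $C,p_0>0$ such that the following holds for $p\le p_0$ and every $N$. If the outcomes $Y$ of $M$ fixed pools have entropy $\mathsf H(Y)\ge(1-|\log p|^{-3})NH(p)$, then*
$$M-\mathsf H(Y)\ge Np^{2-\log2}|\log p|^{-C}.$$

At fixed $p$, a single stage cannot improve on individual testing if the whole configuration must be found with high probability [11]. When a few wrong items are allowed, we obtain the following threshold.

**Theorem 3.** *Fix $d\in(1-\log2,1/2)$. Let $\overline M$ be the smallest number of tests of a one-stage algorithm that misclassifies on average at most $Np^{1+d}$ items. For $p\le p_0(d)$ and $N\ge N_0(p,d)$, the quantity $\overline M/N-H(p)$ obeys the two bounds of Theorem 1, with an absolute constant $C$.*

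The closest earlier work on Theorem 2 is that of Agarwal, Jaggi and Mazumdar [12], who use entropy inequalities for overlapping pools to improve the counting bound at fixed $p$. Our upper bound combines approximate detection with a clean-up, as in [7], and sharpens a first moment computation of the kind made in [13]. The lower bounds borrow four ideas from other subjects: Marton's coupling [14], the deletion method for upper tails [15], Bollobás's replacement of a count by a packing [16], and the random-order argument of Paturi, Pudlák and Zane [17].

The pool design is introduced in Sec. 2, and Sec. 3 collects elementary facts on inference. Sec. 4 treats one-stage algorithms and proves Theorems 2 and 3. Theorem 1 is proved in Sec. 5, and Sec. 6 lists open questions.

## 2 Pool design: notation and random pools

We identify a configuration $x$ with its set of defectives and a test with its pool. The set of tests containing item $i$ is $\mathcal N_i$, and its size is the degree of $i$. Entropies $\mathsf H$ are in bits. We put
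$$q=1-p,\qquad \lambda=|\log p|,\qquad k=Np,$$
and always take $p$ small enough. We write $f\lesssim g$ if $f\le\lambda^Cg$ for an absolute constant $C$.

Our first stage is a version of Gallager's ensemble [18]. Let
$$K=\lceil \log2/p\rceil,\qquad \Lambda=\lambda+1+C_1p^{1-\log2},\qquad L_0=\lfloor\Lambda\rfloor,$$
where $C_1$ is a large absolute constant. We assume that $K$ divides $N$, since fewer than $K$ leftover items can be tested individually. Draw $L_0+1$ independent uniform ordered partitions of the items into pools of size $K$. Test all pools of the first $L_0$ partitions (the *full layers*) and the first $\lfloor(\Lambda-L_0)N/K\rfloor$ pools of the last one. The number of tests is at most
$$\Lambda N/K\le NH(p)+O(Np^{2-\log2}).\tag{1}$$

Averages over a layer are bounded as follows. Color the items with at most four colors, with empirical distribution $P$. Let $f\ge0$ be a function of the colors in a pool. For $m$ specified pools of one layer and any distribution $Q$ on the colors,
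$$\mathbb E\prod_{a=1}^m f(a)\le (N+1)^4e^{ND(P\|Q)}(\mathbb E_Qf)^m.\tag{2}$$
Here $D$ is the relative entropy in natural units, and $\mathbb E_Q$ refers to independent colors of law $Q$. Indeed, $N$ such colors have empirical distribution $P$ with probability at least $(N+1)^{-4}e^{-ND(P\|Q)}$, and on this event their arrangement is uniform.

## 3 Inference: sure variables and wasted tests

As in [5], an item in a negative test is a *sure zero*. An item is a *sure one* if it lies in a positive test whose other members are sure zeros. The remaining items are *undetermined*.

The last stage of an exact algorithm may be taken to consist of the individual tests of the undetermined items. To see this, let $\bar x$ be the set of items that are not sure zeros before that stage. If $i$ is undetermined, both $\bar x$ and $\bar x\setminus i$ agree with all outcomes so far. Distinguishing them requires a test that meets $\bar x$ in $i$ alone, and these tests are different for different $i$.

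Suppose that a random variable $Z$ determines a list of $m$ tests, with outcomes $Y$. Their *waste* given $Z$ is
$$\Delta=\mathbb Em-\mathsf H(Y\mid Z).$$
Read the outcomes in an order depending on $Z$, and possibly on independent randomness. Let $\mu_b$ be the conditional probability that $b$ is positive just before it is read. The chain rule gives
$$\Delta=\mathbb E\sum_b\big(1-H(\mu_b)\big)\ge2\,\mathbb E\sum_b(\mu_b-\tfrac12)^2.\tag{3}$$
We use the following elementary facts.

* **(W1)** The waste does not increase if a set of tests determined by $Z$ is removed from the list, whether or not their outcomes are added to $Z$.
* **(W2)** If $Z$ determines $t$ of the outcomes, then $\mathbb Et\le\Delta$.
* **(W3)** Adding $Z'$ to $Z$ increases the waste by at most $\mathsf H(Z')$. If $Z'$ is a random subset, of mean size $t$, of a fixed set of size at most $3N$, then $\mathsf H(Z')\le t\log_2(3eN/t)=O(\lambda(t+Np^2))$.

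## 4 One-stage algorithms

We first show that the random pools of Sec. 2 locate almost all the defectives. We then prove Theorem 2. If the waste is small, a test can hardly be predicted from the others, and we contradict this by constructing a predictor.

### 4.1 Detection with random pools

Call $x$ *typical* if $\big||x|-k\big|\le N^{2/3}$.

**Proposition 4.** *Fix $0<d<1/2$ and $p\le p_0(d)$. For the design of Sec. 2, with probability tending to one as $N\to\infty$, every typical $x'$ with the same outcomes as $x$ differs from $x$ in at most $3Np^{1+d}$ items.*

*Proof.* Fix a typical $x$. We omit terms $o(N)$ in exponents; they are uniform at fixed $p$. Write $|x\setminus x'|=\delta k$ and $\alpha=1-\delta$. There are at most $(N+1)^2$ values of $(|x'|,\delta)$, so it is enough to find a uniformly negative exponent for $\delta\ge p^d$. The number of choices of $x'$ is at most
$$\exp\big(k[\delta(\lambda+1)+s(\alpha)]\big),\qquad s(\alpha)=-\alpha\log\alpha-2\delta\log\delta\le\alpha\log(e^2/\alpha).\tag{4}$$

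*Nearby configurations.* Let $p^d\le\delta\le\delta_1$, with a constant $\delta_1$ chosen below. For $R\subset x$ of size $\delta k$, call a pool of a full layer *exposed* if it meets $R$ but not $x\setminus R$. Let $V(R)$ be the number of exposed pools.

We apply (2) with $Q=P$. Under independent colors a pool is exposed with probability at least $(\frac12-O(p))K\delta p$. Take $f=z<1$ on exposed pools and $f=1$ elsewhere. Markov's inequality gives
$$\mathbb P\big(V(R)\le zL_0\delta k\big)\le\exp\Big(\delta kL_0\big[z\log(1/z)-\tfrac{1-z}2+O(p)\big]\Big).$$
There are at most $\exp(\delta k(1+d\lambda))$ sets $R$. Since $d<1/2$ and $L_0\ge\lambda$, for a small constant $z=z(d)$ all of them satisfy $V(R)>zL_0\delta k$ with high probability.

Now let $R=x\setminus x'$. Take $f=0$ on pools where the outcomes of $x$ and $x'$ differ, $f=1/\delta$ on the other exposed pools, and $f=1$ elsewhere. An exposed pool with equal outcomes meets both $x\setminus x'$ and $x'\setminus x$. This has probability at most $\delta^2$, so $\mathbb E_Pf\le1+\delta$. Hence
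$$\mathbb P\big(\text{equal outcomes},\ V(R)>zL_0\delta k\big)\le\exp\big(\delta kL_0[2-z\log(1/\delta)]\big).$$
The count (4) is at most $\exp(3\lambda\delta k)$. The choice $z\log(1/\delta_1)=6$ settles this range.

*Distant configurations.* Let $\delta\ge\delta_1$. Color each item by its membership in $x$ and in $x'$. For $\beta\in[\frac12,1]$, obtain $Q$ from $P$ by multiplying the mass of the color "in both" by $\beta$ and giving the difference to the color "in neither". By (2), the outcomes agree on a full layer with probability at most $\exp(k[e_\beta(\alpha)+O(p)])$, where
$$e_\beta(\alpha)=\alpha\big(\log(1/\beta)-1+\beta\big)+\log_2\!\big[1-2^{(1-\beta)\alpha}(1-2^{-\delta})\big].$$
The argument of $\log_2$ is at least $1/2$, and $e_1=-\delta$. For the last layer we use $\beta=1$. Put $g(\alpha)=\max_\beta(e_1-e_\beta)$. The mean number of $x'$ with the same outcomes as $x$ is then at most
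$$\exp\Big(k\big[s(\alpha)-L_0\,g(\alpha)-\delta C_1p^{1-\log2}+O(p\lambda)\big]\Big).\tag{5}$$

The function $g$ is continuous. It is positive on $(0,1)$, because $\partial_\beta e_\beta=\alpha(2^\delta-1)>0$ at $\beta=1$. Taking $\beta=1/2$ gives $g(\alpha)\ge(1-\log2)\alpha-O(\alpha^2)$.

For $1/\lambda\le\alpha\le1-\delta_1$ we therefore have $g(\alpha)\ge c\alpha$ with $c=c(d)>0$, and $s-L_0g\le-c/2$. For $\alpha\le1/\lambda$ we have
$$s(\alpha)-L_0g(\alpha)\le\alpha\log\big(C_2p^{1-\log2}/\alpha\big)\le C_2p^{1-\log2},$$
with $C_2$ absolute and independent of $C_1$. For $C_1=4C_2$ the exponent in (5) is negative in both cases. ∎

### 4.2 Arbitrary pools: preliminary reductions

We now start the proof of Theorem 2. Let $\Delta=M-\mathsf H(Y)$. We may assume $\Delta\le\lambda^{-3}NH(p)$, since otherwise there is nothing to prove.

**Large pools.** A pool of more than $1/p$ items has entropy at most $H(1/e)<0.95$, so there are at most $20\Delta$ such pools. We delete them, which does not increase the waste. From now on $M$, $Y$ and $\Delta$ refer to the remaining design. Its pools have size at most $1/p$, and
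$$(1-21\lambda^{-3})NH(p)\le M\le2NH(p)\lesssim k.$$

**Heavy items.** Call an item *heavy* if its degree exceeds $\lambda^2$, and *light* otherwise. Let $S$ be the sum of the degrees of the heavy items. Their values have entropy at most $2pS/\lambda$. Revealing them determines on average at least $pS/2$ outcomes, those of the pools containing a heavy defective. By (W2) and (W3),
$$pS\le3\Delta.\tag{6}$$

**Many items have large degree.** Set
$$L=\lfloor\lambda\rfloor-1,\qquad n=2^{-L}/p,$$
so that $n$ is of order $p^{-(1-\log2)}$. We claim that at least $N\lambda^{-3}$ items have degree at least $L$.

If not, reveal all such items. This gives $\mathsf H(Y)\le\lambda^{-3}NH(p)+\sum_aH(e^{-u_a})$, where $u_a$ is $|\log q|$ times the number of other items in $a$. The average of $u_a$ is at most $|\log q|NL/M\le(1-\frac1{2\lambda})\log2$. Since $H(e^{-u})\le1-\frac12(\log2-u)_+^2$, Jensen's inequality yields
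$$\Delta\ge M(\log2)^2/(8\lambda^2)-\lambda^{-3}NH(p),$$
contrary to our assumption. For each of these items we fix a set $S_i\subset\mathcal N_i$ of size $L$.

It remains to prove $\Delta\gtrsim k/n$. Let $W=\lambda^{C_0}$, where $C_0$ is a large constant chosen at the end. Constants hidden in $\lesssim$ do not depend on $C_0$. Suppose, for a contradiction, that
$$\Delta\le k\varepsilon^2,\qquad \varepsilon=\frac1{W^2\sqrt n}.\tag{7}$$

### 4.3 The local events

For $2\le s\le L$ let
$$t_s=s-1+\lfloor(L-s)/2\rfloor,\qquad \pi_s=\mathbb P\big(\mathrm{Bin}(L-1,\tfrac12)\ge t_s\big).$$
Thus $\pi_L=2^{1-L}$ is the smallest of the $\pi_s$. Apply Markov's inequality to $4^{-j}$, where $j$ is the number of failures. Since $\log(5/4)<1-\log2$, we get
$$2^s\pi_s\le4(5/4)^L\le n.\tag{8}$$

**Regularizing the overlaps.** For an item $i$ in a family $I$, define
$$\rho(i,I)=\max_{s\ge2}\ \pi_s^{-1}\,\#\{j\in I:|S_i\cap S_j|=s\}.$$
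It lies between $2^{L-1}$ (take $j=i$) and $2^LL/p$. Start from all the items provided with a set $S_i$. Repeatedly remove, simultaneously, those whose value exceeds half the current maximum. This ends after $O(\lambda)$ rounds, so some round removes $\gtrsim N$ items.

Let $I$ be the family and $\rho\ge2^{L-1}$ the maximum at the start of that round. Then
$$\#\{j\in I:|S_i\cap S_j|=r\}\le\rho\pi_r\qquad(i\in I,\ r\ge2).\tag{9}$$
Moreover, for some $s\ge2$, there are $\gtrsim N\rho\pi_s$ pairs $(l,i)\in I^2$ with $|S_l\cap S_i|=s$, where $l=i$ is allowed. We fix this $s$ and put
$$\zeta=\frac1{\rho\pi_s}\le1,\qquad \nu=\max\Big(1,\frac1{\rho p}\Big)\le2n.$$

**Splitting the tests.** We divide the tests into a set $A$, to be predicted, and its complement $B$. For $a\in A$ let $I_a=\{i\in I:S_i\cap A=\{a\}\}$, and for $i\in I_a$ put $S_i'=S_i\setminus a\subset B$. A *triple* is an $(a,l,i)$ with
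$$a\in A,\qquad i\in I_a,\qquad l\in I,\qquad a\in S_l,\qquad |S_l\cap S_i|=s.$$
Each triple has *weight* $p\zeta$. If tests are put in $A$ independently with probability $1/L$, each pair above yields a triple with probability at least $1/(eL)$. We can thus fix $A$ so that the total weight is $\gtrsim k$.

By (9), there are at most $1/\zeta$ triples with given $(a,l)$, and the triples with given $i$ weigh at most $p$. A test contains at most $1/p$ items. Also by (9), two given tests both lie in $S_i$ for at most $L\rho$ items $i\in I$. Consequently:

* **(T1)** the triples with a given $a$, or with $S_i'$ containing a given $b$, weigh at most $1$;
* **(T2)** the triples with a given $a$ and with $S_i'$ containing a given $b$ weigh at most $L/\nu$.

**The events.** For $i\in\bigcup_aI_a$ and $y\in\mathbb R^B$, define
$$v_i(y)=\max\Big\{0,\ \max_{T\subset S_i',\,|T|=t_s}\Big(1-\sum_{b\in T}(1-y_b)\Big)\Big\}.$$
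This function is convex and nondecreasing, and it is 1-Lipschitz for the $\ell^1$ norm on $S_i'$. For binary $y$ it is the indicator that $S_i'$ contains at least $t_s$ positive tests. Put
$$R_a=\zeta\sum_{i\in I_a}v_i,\qquad R=\sum_{a\in A}R_a,\qquad \ell_b=\zeta\sum_{i:\,b\in S_i'}v_i.$$

Let $U$ be uniform on $\{0,1\}^B$. Then $\mathbb Ev_i(U)=\pi_s$ and $\mathbb Ev_i(U)v_j(U)\le2^{|S_i\cap S_j|}\pi_s^2$. In $\ell_b^2$, separate the pairs with overlap one from the others, and use (8) and (9). This gives
$$\mathbb ER_a(U)\le\nu,\qquad \mathbb E\ell_b(U)^2\le\nu(2\nu+Ln)\lesssim\nu n.\tag{10}$$

### 4.4 A stable filter

Under the true law, a few tests may be responsible for a large value of $R$. We attenuate them by solving a convex problem. Until the end of Sec. 4.5, $Y$ denotes the outcomes on $B$, and $\|\cdot\|$ is the Euclidean norm. With $\tau=\varepsilon/\sqrt{\nu n}$, define
$$\xi(y)=\operatorname*{argmin}_{\xi\in\mathbb R^B}\big\{\|\xi\|^2+\tau R(y-\xi)\big\},\qquad \xi=\xi(Y).$$
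At the minimum, $2\xi(y)$ equals $\tau\zeta$ times a sum of subgradients of the $v_i$ at $y-\xi(y)$. Each of these is a convex combination of gradients of maximizing affine pieces, namely $0$ or indicator vectors $\mathbf 1_T$. In particular $\xi(y)\ge0$.

We couple $Y$ to $U$ as in [14]. Order $B$, let $\mu_b$ be as in (3), and take independent uniform variables $V_b\in[0,1]$. Set $Y_b=\mathbf 1\{V_b\le\mu_b\}$ and $U_b=\mathbf 1\{V_b\le\frac12\}$. The probability that $Y_b\ne U_b$ is at most $2|\mu_b-\frac12|$, whether we condition on $Y$ or on $U$ and the earlier $V$'s. By (3) and (W1),
$$\mathbb E\sum_b\mathbb P(Y_b\ne U_b\mid Y)^2\le2\Delta,\qquad \mathbb E\sum_b\mathbb P(Y_b\ne U_b\mid U)^2\le2\Delta.\tag{11}$$
We realize $x$, $Y$ and $U$ on one probability space.

**Lemma 5.** *Under (7),*
$$\mathbb E\|\xi\|^2\lesssim k\varepsilon^2,\qquad \mathbb ER(Y-\xi)\lesssim k\nu,\qquad \zeta\sum_i\mathbb E\,|v_i(Y-2\xi)-v_i(U)|\lesssim k\sqrt\nu.$$

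*Proof.* Try the vector $\xi'_b=\mathbb P(Y_b\ne U_b\mid Y)$ in the minimization. Since $Y-\xi'\le\mathbb E[U\mid Y]$, monotonicity, convexity and (11) give
$$\mathbb E\|\xi\|^2+\tau\,\mathbb ER(Y-\xi)\le2\Delta+\tau\,\mathbb ER(U).\tag{12}$$
With (10), this proves the second bound.

Write $\mathbb E\|\xi\|^2=kX^2$ and $E_-=\zeta\sum_i\mathbb E\big(v_i(U)-v_i(Y-2\xi)\big)_+$. We have
$$\big(v_i(U)-v_i(Y-2\xi)\big)_+\le v_i(U)\sum_{b\in S_i'}\big(\mathbf 1\{Y_b\ne U_b\}+2\xi_b\big).$$
By (10), (11) and Cauchy–Schwarz, $E_-\lesssim k\sqrt{\nu n}\,(\varepsilon+X)$. Moreover $\mathbb ER(U)-\mathbb ER(Y-\xi)\le E_-$, so (12) yields $X^2\lesssim\varepsilon(\varepsilon+X)$. Hence $X\lesssim\varepsilon$ and $E_-\lesssim k\sqrt\nu$.

Finally, (12) gives $\mathbb ER(Y-2\xi)-\mathbb ER(U)\le2\Delta/\tau\le2k\sqrt\nu$. The sum of absolute values in the statement equals this difference plus $2E_-$. ∎

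Let $Y^l$ be the outcomes on $B$ for the configuration $x\cup l$, and let $\xi^l=\xi(Y^l)$.

**Lemma 6.** *Under (7), $\displaystyle\sum_{l\ \mathrm{light}}p\,\mathbb E\|\xi^l-\xi\|^2\lesssim k\varepsilon^2$.*

*Proof.* Suppose that $y^-$ is obtained from a binary vector $y$ by changing a set $J$ of ones to zeros. We claim that
$$\|\xi(y^-)-\xi(y)\|\le2\sqrt L\sum_{b\in J}\xi_b(y).\tag{13}$$
In the representation of $2\xi(y)$ above, the vectors $\mathbf 1_T$ with $T\cap J\neq\emptyset$ have total coefficient at most $2\sum_{b\in J}\xi_b(y)$. The other maximizing pieces are still maximizing at $y^--\xi(y)$. Move the coefficients of the former to pieces of the same $v_i$ that maximize at this new point. We obtain a subgradient of the new objective at $\xi(y)$ of norm at most $4\sqrt L\sum_{b\in J}\xi_b(y)$. Strong convexity gives (13).

For $l\in x$, let $J_l$ be the set of tests of $B$ in which $l$ is the only defective. These sets are disjoint, and $|J_l|\le\lambda^2$ for light $l$. Viewing $\xi$ as a function of the configuration, the sum in the statement equals
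$$q\,\mathbb E\sum_{l\in x,\ l\text{ light}}\|\xi(x)-\xi(x\setminus l)\|^2\le4L\lambda^2\,\mathbb E\|\xi\|^2.$$
Lemma 5 concludes the proof. ∎

### 4.5 The predictor

For $a\in A$ consider the fractional packing
$$G_a(y)=\max\Big\{\sum_{i\in I_a}w_iv_i(y):\ 0\le w_i\le\zeta,\quad w(b):=\sum_{i\in I_a:\,b\in S_i'}w_i\le W\ \text{ for all }b\Big\}.$$
We always choose a maximizer supported on the $i$ with $v_i(y)>0$, and we write $|w|=\sum_iw_i$. Any feasible $w$ satisfies
$$\sum_bw(b)\le L|w|,\qquad \sum_bw(b)^2\le WL|w|.\tag{14}$$

Setting $U_b$ to zero lowers $G_a(U)$ by at most $w(b)$, and here $|w|\le R_a(U)$. The Efron–Stein inequality and (10) thus give $\operatorname{Var}G_a(U)\le WL\nu$. Put $m_a=\mathbb EG_a(U)$ and $\Gamma_a=G_a(Y-2\xi)$. Since $|G_a(y)-G_a(y')|\le\zeta\sum_{i\in I_a}|v_i(y)-v_i(y')|$, Lemma 5 implies
$$\sum_a\mathbb E|\Gamma_a-m_a|\lesssim k\sqrt{W\nu}.$$

Let $\sigma=W\sqrt\nu$, and let $N_a$ be the number of defectives in $a$. Call $a$ *good* if
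$$|\Gamma_a-m_a|\le\sigma,\qquad R_a(Y-\xi)\le\sqrt W\nu,\qquad N_a\le\lambda.$$
The last condition fails with probability at most $p$. By Markov's inequality,
$$\sum_a\mathbb P(a\text{ is not good})\lesssim k/\sqrt W.\tag{15}$$
Our predictor $f_a$ is the number $(\Gamma_a-m_a+2\sigma)/(4\sigma)$, truncated to $[0,1]$. It depends only on the outcomes on $B$.

**Upper bound on the correlation.** Let
$$\mathcal C=\sum_{a\in A}\big(\mathbb Ef_a-\mathbb E[f_a\mid a\text{ negative}]\big).$$
Each term is the covariance of $f_a$ with the outcome of $a$, divided by $\mathbb P(a\text{ negative})\ge1/3$. This covariance is at most $\mathbb E|\mathbb P(a\text{ positive}\mid Y)-\frac12|$. Reading $B$ first in (3), we obtain
$$\mathcal C\le3\sqrt{M\Delta}\lesssim k\varepsilon.\tag{16}$$

**Lower bound on the correlation.** Give the items of $a$ defect probability $tp$, differentiate the mean of $f_a$ in $t$, and integrate over $[0,1]$. This yields
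$$\mathcal C=\sum_{a\in A}\sum_{l\in a}p\,\mathbb E\big[\omega_a\,(f_a(x\cup l)-f_a(x))\big],\qquad \omega_a=\int_0^1\frac{t^{N_a}}{1-tp}\Big(\frac{1-tp}q\Big)^{|a|-N_a}dt,\tag{17}$$
with $1/(1+N_a)\le\omega_a\le3$.

Let $w^a$ be the maximizer for $\Gamma_a$. If $v_i(Y-2\xi)>0$ then $v_i(Y-\xi)\ge\frac12$. Hence $|w^a|\le2R_a(Y-\xi)$.

Call a triple $(a,l,i)$ *useful* if the following three conditions hold:

1. $v_i(Y)=0$ and $v_i(Y^l)=1$;
2. $\sum_{b\in S_i'}\xi_b\le1/4$;
3. $a$ is good, and $w^a(b)\le W-1$ for all $b\in S_i'$.

*The useful triples have mean total weight $\gtrsim k$.* With $U$ in place of $Y$, condition 1 holds with probability at least $1/(2L)$. Indeed, it suffices that exactly $\lfloor(L-s)/2\rfloor$ tests of $S_i\setminus S_l$ be positive, and that the $s-1$ tests of $S_i'\cap S_l$ not all be positive. The triples with this property thus have mean weight $\gtrsim k$. We now discard those that are not useful.

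* By (T1) and (11), the triples for which $Y\neq U$ somewhere on $S_i'$ have mean weight $\lesssim k\varepsilon$.
* By (T1) and Lemma 5, those violating condition 2 have mean weight at most $4\,\mathbb E\sum_b\xi_b\lesssim k\varepsilon$.
* By (T1) and (15), those with $a$ not good have mean weight $\lesssim k/\sqrt W$.
* For good $a$, (14) shows that $\lesssim\nu/\sqrt W$ tests have $w^a(b)>W-1$. By (T2) they spoil a weight $\lesssim1/\sqrt W$ for each $a$, and $\lesssim k/\sqrt W$ in all.

For large $C_0$ these losses are at most half of the initial weight, as required.

Fix $a$ and $l\in a$. Let $u_{a,l}\le1$ be $\zeta$ times the number of useful triples $(a,l,i)$. For each such $i$, raise $w_i^a$ from $0$ to $\zeta$. The resulting vector $w'$ is feasible by condition 3. Its value at $Y^l-2\xi$ is at least $\Gamma_a+u_{a,l}/2$, by conditions 1 and 2. Replacing $\xi$ by $\xi^l$ costs at most $2\sum_bw'(b)|\xi_b^l-\xi_b|$, which by (14) is at most
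$$e_{a,l}:=2\sqrt{WL\,(2R_a(Y-\xi)+1)}\ \|\xi^l-\xi\|.$$
If $u_{a,l}>0$ then $a$ is good, so the gain $u_{a,l}/2$ lies in the range where $f_a$ is not truncated. Therefore
$$\omega_a\big(f_a(x\cup l)-f_a(x)\big)\ge\frac1{4\sigma}\Big(\frac{u_{a,l}}{2(1+\lambda)}-3e_{a,l}\Big).$$
For heavy $l$ we use instead that the left side is at least $-3$.

Each pool has at most $1/p$ items, and each light item lies in at most $\lambda^2$ pools. Cauchy–Schwarz and Lemmas 5 and 6 give
$$\sum_a\sum_{l\in a,\ l\text{ light}}p\,\mathbb Ee_{a,l}\lesssim\sqrt W\,\sqrt{k\nu}\,\sqrt{k\varepsilon^2}\lesssim k/W.$$
By (6), the heavy items change (17) by $O(\Delta)$, which is $O(k/(W\sigma))$. On the other hand, $\sum_{a,l}p\,\mathbb Eu_{a,l}$ is the mean weight of the useful triples, so it is $\gtrsim k$. For large $C_0$ we conclude that $\mathcal C\gtrsim k/\sigma$.

Comparing with (16) gives $1\lesssim\sigma\varepsilon\le\sqrt2/W$, which is false for large $C_0$. So (7) fails, and $\Delta>k/(W^4n)$. This proves Theorem 2. ∎

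### 4.6 The detection threshold

*Proof of Theorem 3.* For the upper bound, apply Proposition 4 with an exponent $d'\in(d,1/2)$, and output any typical configuration that agrees with the tests. The mean number of errors is at most $3Np^{1+d'}+o(N)\le Np^{1+d}$. Some realization of the design does at least as well, and (1) bounds its number of tests.

Conversely, let $Y$ be all the outcomes of an admissible algorithm. Fano's inequality for each item and the concavity of $H$ give
$$\mathsf H(x\mid Y)\le NH(p^{1+d})=O(\lambda Np^{1+d}).$$
Since $\mathsf H(Y)=NH(p)-\mathsf H(x\mid Y)$, Theorem 2 applies. It gives $M\ge NH(p)-O(\lambda Np^{1+d})+Np^{2-\log2}\lambda^{-C}$, and the last term dominates the second because $d>1-\log2$. ∎

## 5 Three-stage algorithms

For the upper bound we add two short stages to the design of Sec. 2. For the lower bound we show that every efficient algorithm has this form: its last two stages are short, so Theorem 2 applies to the first.

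### 5.1 An algorithm attaining the exponent

Use Proposition 4 with $d=1/3$, and let $\hat x$ be a typical configuration that agrees with the first stage (the empty set if there is none). With $h=\lceil3Np^{4/3}\rceil$, we have $|x\triangle\hat x|\le h$ with probability tending to one.

The second stage has $\lceil8\lambda h\rceil$ pools. Each contains every item outside $\hat x$ independently with probability $1/h$. The third stage tests the undetermined items individually, so the algorithm is exact.

Suppose $|x\triangle\hat x|\le h$. A non-defective item outside $\hat x$ is made a sure zero by a given second-stage pool with probability at least $1/(4h)$. It thus remains undetermined with probability at most $p^2$. The mean number of undetermined non-defectives is therefore at most $h+Np^2+o(N)$.

An undetermined defective is of one of two kinds. Either each of its first-stage pools contains another defective, which has probability at most $(1-q^{K-1})^{L_0}+o(1)=O(p^{\log2})$. Or it is the only defective of a first-stage pool containing an undetermined non-defective; each of the latter accounts for at most $L_0+1$ such defectives.

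The last two stages thus use $O(\lambda Np^{4/3})$ tests on average. Since $4/3>2-\log2$, the upper bound of Theorem 1 follows from (1), after fixing the best realization of the random pools.

### 5.2 An efficient stage cannot certify many items

Consider a random variable $Z$ which determines a set of *candidate* items, a list of *old* tests known to be positive, and a list of $m$ *new* tests with outcomes $Y$. Assume that:

* there are at most $3N$ old and new tests, and their mean number is $\lesssim k$;
* $x$ is exactly the set of candidates that belong to no negative new test.

Call a positive new test $b$ *forced* if there is another positive test $c$, old or new, all of whose defectives belong to $b$.

**Lemma 7.** *Fix $0<\gamma\le1/2$. If the waste of the new tests given $Z$ is $\lesssim kp^\gamma$, then the mean number of forced tests is $\lesssim kp^{\gamma/4}$.*

*Proof.* **Step 1: defectives of large degree.** Start with $D=\emptyset$. As long as some defective lies in more than $\lambda^2$ new tests outside $D$, name it and add its new tests to $D$. Let $t$ be the number of named items. The named set determines $D$ and the outcomes on $D$. With $\Delta$ the waste, (W2) and (W3) give
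$$\lambda^2\,\mathbb Et\le\mathbb E|D|\le\Delta+O\big(\lambda(\mathbb Et+Np^2)\big).\tag{18}$$
Add the named set to $Z$. By (18), both $\mathbb E|D|$ and the new waste are $\lesssim kp^\gamma$.

**Step 2: hiding a few outcomes.** Put each new test outside $D$ in a set $A$, independently with probability $\eta=p^{\gamma/4}$. Add to $Z$ the set $A$ and the outcomes outside $A$. By (W1), the waste of the tests in $A$ is $\lesssim kp^\gamma$.

A candidate is *alive* if its new tests outside $A$ are all positive. A positive test $c\notin A$, old or new, is *open* if every alive item of $c$ belongs to a test of $A$. For open $c$ let
$$F_c=\{b\in A:\ \text{some alive item of $c$ belongs to $b$ and to no other test of }A\}.$$
These objects are determined by $Z$. If $b\in F_c$ is positive, the corresponding alive item is defective.

If $c$ is open and $F_c$ has no positive member, every defective of $c$ lies in at least two tests of $A$. Given $x$, this has probability at most $\lambda^4\eta^2$. The mean number of such $c$ is thus $\lesssim k\eta^2$.

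Call $b$ *pinned* if it is the only positive member of some $F_c$. Suppose that $b\notin D$ is forced by $c$, and choose a defective $i\in c$. With probability at least $\eta(1-\eta)^{\lambda^2}\ge\eta/2$, the only test of $A$ containing $i$ is $b$. Then $c\notin A$. Since all the defectives of $c$ belong to $b$, the test $c$ is open and $b$ is the only positive member of $F_c$. Hence
$$\mathbb E\#\{\text{forced}\}\le\mathbb E|D|+\frac2\eta\,\mathbb E\#\{\text{pinned}\}.\tag{19}$$

**Step 3: large sets $F_c$.** Start with $D'=\emptyset$. As long as some $F_c$ has exactly one positive member and more than $\lambda^2$ members outside $D'$, name $c$ and this positive member, and add $F_c$ to $D'$. The two named sets determine $D'$ and its outcomes. Add them to $Z$. As in (18), $\mathbb E|D'|$ and the remaining waste are $\lesssim kp^\gamma$.

**Step 4: prediction.** Read the tests of $A\setminus D'$ in uniformly random order. *Announce* $b$ before reading it if it belongs to some $F_c$ whose other members are already known to be negative.

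Each $F_c$ causes at most one announcement. If the announced test is negative, then $F_c$ has no positive member. So the mean number of negative announced tests is $\lesssim k\eta^2$. By (3) and Cauchy–Schwarz, the mean numbers of positive and of negative announced tests differ by $\lesssim kp^{\gamma/2}=k\eta^2$.

A pinned test outside $D'$ is announced whenever it is read last in its set $F_c\setminus D'$, which has probability at least $\lambda^{-2}$. Thus $\mathbb E\#\{\text{pinned}\}\lesssim k\eta^2$, and (19) proves the lemma. ∎

By (3), the mean number of positive new tests differs from $\mathbb Em/2$ by $\lesssim kp^{\gamma/2}$. Under the assumptions of Lemma 7 we therefore have
$$\mathbb Em\lesssim kp^{\gamma/4}+\mathbb E\#\{\text{positive new tests that are not forced}\}.\tag{20}$$

### 5.3 The lower bound

Take an exact three-stage algorithm with mean number of tests $T$. We may assume that it is deterministic, that no stage has more than $N$ tests, and that the third stage tests the set $Q$ of undetermined items individually. Let $M_j$, $Y_j$ and $\Delta_j$ be the size, the outcomes and the waste of stage $j$, the waste being conditional on the earlier outcomes. The outcomes determine $x$, so
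$$T-NH(p)=\Delta_1+\Delta_2+\Delta_3.\tag{21}$$
Since $1.3<2-\log2$, we may assume that this is at most $kp^{0.3}$. In particular $T\lesssim k$.

**The third stage is short.** Take $Z=(Y_1,Y_2)$. The candidates are the items that are not sure zeros, and the old tests are the positive tests of the first two stages.

Suppose that the test $\{i\}$ is positive and not forced. Then $x\setminus i$ has the same $Y_1$ and $Y_2$ as $x$, hence the same $Q$. The map $(x,i)\mapsto(x\setminus i,i)$ is injective and multiplies the probability by $q/p$. The mean number of such tests is thus at most $(p/q)\,\mathbb EM_3\lesssim kp$. By (20) with $\gamma=0.3$,
$$\mathbb EM_3\lesssim kp^{0.075}.$$

**The second stage is short.** Take $Z=(Y_1,Q,x\cap Q)$. By (W3), the waste of the second stage given $Z$ is $\lesssim kp^{0.075}$. The candidates are the items outside $Q\setminus x$ that are not sure zeros after the first stage. The old tests are the positive tests of that stage. The items that are not sure zeros after two stages form the set $x\cup Q$, so the assumptions of Lemma 7 hold.

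A second-stage test meeting $Q$ is known from $Z$ to be positive. By (W2), the mean number of these tests is $\lesssim kp^{0.075}$.

Now let $b$ be positive, not forced, and disjoint from $Q$. The configuration $x'=x\setminus b$ has the same first-stage outcomes as $x$, hence the same second-stage pools. Among these, only $b$ changes its outcome. From $(x',b)$ we therefore recover the outcomes of $x$ in the first two stages, then the set $x\cup Q$, and finally $x\cap b=(x\cup Q)\cap b$. So $(x,b)\mapsto(x',b)$ is injective, and it multiplies the probability by at least $q/p$. The mean number of these tests is at most $(p/q)\,\mathbb EM_2\lesssim kp$. By (20) with $\gamma=0.075$,
$$\mathbb EM_2\lesssim kp^{0.018}.$$

**Conclusion.** For small $p$ we now have
$$\mathsf H(Y_1)\ge NH(p)-\mathbb EM_2-\mathbb EM_3\ge(1-\lambda^{-3})NH(p).$$
Theorem 2 gives $\Delta_1\ge Np^{2-\log2}\lambda^{-C}$. By (21), the lower bound of Theorem 1 holds, and it does so for every $N$. ∎

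## 6 Perspectives

Three stages are the fewest for which an exact algorithm attains the entropy as $p\to0$. For three stages, nearly regular random pools are optimal among all designs at the level of the exponent of the correction.

Several questions remain. We have not determined the power of $|\log p|$ in Theorem 1, and we expect that the true gap is of order $p^{2-\log2}$. We have not estimated $p_0$, so the results are asymptotic and give no guarantee at a specified prevalence. The inference after the first stage is an exhaustive search, and it would be useful to obtain the same correction with a fast procedure. Finally, Theorem 1 gives $t_r(p)-H(p)=O(p^{2-\log2})$ for every $r\ge3$, but our lower bound does not extend to four stages, where the entropy could be collected in two successive batches.

## References

[1] R. Dorfman, The detection of defective members of large populations, *Ann. Math. Statist.* 14 (1943).

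[2] M. Aldridge, O. Johnson, J. Scarlett, Group testing: an information theory perspective, *Found. Trends Commun. Inf. Theory* 15 (2019).

[3] T. Berger, V. I. Levenshtein, Asymptotic efficiency of two-stage disjunctive testing, *IEEE Trans. Inf. Theory* 48 (2002).

[4] M. Mézard, C. Toninelli, Group testing with random pools: optimal two-stage algorithms, arXiv:0706.3104.

[5] M. Mézard, M. Tarzia, C. Toninelli, Group testing with random pools: phase transitions and optimal strategy, *J. Stat. Phys.* 131 (2008).

[6] P. Damaschke, A. S. Muhammad, Randomized group testing both query-optimal and minimal adaptive, *SOFSEM* (2012).

[7] J. Scarlett, Noisy adaptive group testing: bounds and algorithms, *IEEE Trans. Inf. Theory* 65 (2019).

[8] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, P. Loick, Optimal group testing, arXiv:1911.02287.

[9] N. Zaman, N. Pippenger, Asymptotic analysis of optimal nested group-testing procedures, *Probab. Eng. Inform. Sci.* 30 (2016).

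[10] M. Aldridge, Rates of adaptive group testing in the linear regime, arXiv:1901.09687.

[11] M. Aldridge, Individual testing is optimal for nonadaptive group testing in the linear regime, *IEEE Trans. Inf. Theory* 65 (2019).

[12] A. Agarwal, S. Jaggi, A. Mazumdar, Novel impossibility results for group-testing, arXiv:1801.02701.

[13] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, P. Loick, Information-theoretic and algorithmic thresholds for group testing, arXiv:1902.02202.

[14] K. Marton, A measure concentration inequality for contracting Markov chains, *Geom. Funct. Anal.* 6 (1996).

[15] S. Janson, A. Ruciński, The deletion method for upper tail estimates, *Combinatorica* 24 (2004).

[16] B. Bollobás, The chromatic number of random graphs, *Combinatorica* 8 (1988).

[17] R. Paturi, P. Pudlák, F. Zane, Satisfiability coding lemma, *FOCS* (1997).

[18] R. G. Gallager, *Low-Density Parity-Check Codes*, MIT Press (1963).
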